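# Optimal Learning Rate Schedules and Matrix Factorizations for the Final Model in Private Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise correlations for differentially private gradient descent are usually chosen by minimizing a proxy, such as the error of a weighted prefix sum or the loss on a quadratic model. We analyze the training loss itself, for all learning rate schedules bounded by the inverse smoothness $1/L$. For every schedule and every correlation matrix, we determine the worst-case loss of the final model on smooth convex objectives up to a polylogarithmic factor. This loss is driven by a nonlinear effect and can exceed the final loss on every quadratic by a polynomial factor. We then optimize jointly over schedules and correlation matrices and obtain bounds that match up to absolute constants, for any number of epochs. Linear decay with an explicit banded inverse factorization is optimal, and the same rate holds for gradient norms on non-convex objectives. As a consequence, without amplification by subsampling, correlated noise improves the worst-case rate at small batch sizes, but gains at most a constant factor over independent noise at its best batch size.

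## 1 Introduction

Models trained on personal data can leak that data, and differential privacy [8] is the standard way to limit the leakage. The basic private training algorithm, DP-SGD [1], clips gradients and perturbs them with independent Gaussian noise. Matrix factorization mechanisms [13, 7, 5, 4] correlate this noise over time, so that later perturbations cancel part of the earlier ones.

Most of the theory measures a factorization by its error on a fixed linear workload. For prefix sums this error is well understood, both in one epoch [12, 11] and in several [15, 16]. Kalinin and Andersson [14] extended the theory to learning rate schedules. They also found that optimizing the workload error need not improve the trained model, and attributed this to nonlinear effects of the added noise. Which quantity does predict training performance is an open problem, raised there and in the survey [19]. Without an answer, one cannot say which schedule and factorization are best.

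Several works analyze the training dynamics directly. Koloskova et al. [17] prove upper bounds on time-averaged errors at a constant learning rate $\eta$, and identify $1/(\eta L)$ as the relevant time scale. Choquette-Choo et al. [3] study the stationary error of Toeplitz mechanisms, with near-matching bounds for linear regression. Gu et al. [9] bound the average squared gradient norm, at a constant learning rate, by a constant multiple of the noise term of a quadratic model. They then select the factorization by the final loss on that model, and Gupta and Viswanadha [10] extend this criterion to schedules and momentum. To our knowledge, no earlier work characterizes the final loss beyond quadratics, or gives a matching lower bound over all schedules and factorizations.

**Contributions:**

- For every schedule and every correlation matrix, we give an explicit quantity that equals the worst-case final loss on smooth convex objectives, up to a polylogarithmic factor (Theorem 2).
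- We determine the best achievable error over all schedules and correlation matrices, up to absolute constants and for any number of epochs (Theorem 6). With a tuned batch size, independent noise already attains it (Corollary 7).
- We prove that nonlinearity is essential. The final loss on quadratics can be made polynomially smaller than the lower bound for convex losses (Proposition 5).
- For average gradient norms, we show that one quadratic is exactly the worst case among all smooth functions (Theorem 1). This sharpens the bound of [9] for scalar smoothness and extends it to every schedule.

## 2 Background

We study the training algorithm of [14] on an objective $f:\mathbb R^d\to\mathbb R$ with $d\ge2$:

$$\theta_t=\theta_{t-1}-\eta_t\big(\nabla f(\theta_{t-1})+z_t\big),\qquad t=1,\dots,n.\tag{1}$$

The objective is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and has finite infimum $f^*$. A *schedule* is any deterministic sequence with $0<\eta_t\le1/L$.

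The noise $z_t$ is row $t$ of $C^{-1}Z$. The *correlation matrix* $C$ is invertible and lower triangular, and $Z\in\mathbb R^{n\times d}$ has independent $N(0,\sigma^2\operatorname{sens}^2(C)/d)$ entries. Under $b$-min-separation [4], where $1\le b\le n$, an example participates at most $k=\lceil n/b\rceil$ times, and

$$\operatorname{sens}(C)=\sup_U\|CU\|_F .$$

Here $U\in\mathbb R^{n\times d}$ has rows of norm at most $1$, and its nonzero rows are at least $b$ apart. Single participation is the case $b=n$. For $(\epsilon,\delta)$-privacy one takes $\sigma=\sqrt d\,\zeta\sigma_{\epsilon,\delta}/(\text{batch size})$, where $\zeta$ is the clipping norm and $\sigma_{\epsilon,\delta}$ is the Gaussian noise multiplier [7, 5].

As in [17, 9], recursion (1) uses exact gradients in order to isolate the privacy noise. It is exactly the clipped minibatch algorithm when all examples have the same $\zeta$-Lipschitz loss. Our lower bounds for Lipschitz losses therefore apply to that algorithm with any batch order. Appendix D adds sampling noise from fresh minibatches to the upper bounds of Theorem 3.

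We use the normalized learning rates and their sums

$$a_t=L\eta_t,\qquad S_t=\sum_{s\ge t}a_s,\qquad S=S_1,\qquad \bar a=S/n .$$

The *mass* of a set $I$ of steps is $\mu(I)=\sum_{t\in I}a_t$. The two training errors are

$$\mathrm{Grad}=\frac1S\sum_{t=1}^n a_t\,\mathbb E\|\nabla f(\theta_{t-1})\|^2,\qquad \mathrm{Last}=\mathbb Ef(\theta_n)-f^* .$$

For a random vector $X$ we write $|X|=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only.

## 3 Method

Both errors are controlled by the moving average of the noise,

$$m_0=0,\qquad m_t=(1-a_t)m_{t-1}+a_tz_t .$$

The **damped error** is

$$\mathcal N(C)=\frac1S\sum_ta_t|m_{t-1}|^2=\sigma^2\operatorname{sens}^2(C)\,\|WC^{-1}\|_F^2,$$

where $W_{t,s}=\sqrt{a_t/S}\;a_s\prod_{s<r<t}(1-a_r)$ for $s<t$, and $W_{t,s}=0$ otherwise. Without the products, $W$ would be the workload of [14] with shifted and rescaled rows.

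The final loss needs a different quantity. For an interval $I$ of steps, let $M(I)=\sum_{t\in I}a_tm_{t-1}$. The **rectified error** is

$$\mathcal R(C)=|m_n|^2+\max_{\mathcal I}\frac{\big(\sum_{I\in\mathcal I}|M(I)|\big)^2}{\big(1+S_{t(\mathcal I)}\big)\big(1+\sum_{I\in\mathcal I}\min\{1,\mu(I)\}\big)} .\tag{2}$$

The maximum runs over nonempty families $\mathcal I$ of disjoint intervals, and $t(\mathcal I)$ is the earliest step they contain. This quantity depends only on the normalized schedule and the noise covariance.

The contributions of different intervals in (2) cannot cancel. The reason is that, in a widening valley, fluctuations in every transverse direction push the iterate the same way along the valley. Later noise can undo the fluctuations, but the accumulated drift remains. Orvieto et al. [18] observed a related drift towards flat regions.

We also need an explicit factorization. Let $T$ be the $n\times n$ shift matrix, and for an integer $p\ge1$ put

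$$\Sigma_p=\frac1pI+\sum_{j=1}^p\frac1{j^2}\big(2I-T^j-(T^j)^\top\big).$$

Define $C_p$ by taking $C_p^{-1}$ to be the Cholesky factor of $\Sigma_p$. This factor has at most $p$ nonzero subdiagonals, so generating the noise requires $p$ stored vectors. The construction is a banded inverse [15] variant of $\nu$-DP-FTRL [3] with $\nu=1/p$, chosen because its covariance is explicit.

Finally, for $\gamma\ge1$ and $\beta\in[0,1]$, call a schedule **$(\gamma,\beta)$-regular** if it is unimodal and

$$a_t\le\gamma\bar a\sqrt{\beta^2+S_t/S}\qquad\text{for all }t .$$

Warm-up is allowed. Examples include the following.

- *Linear decay* $a_t=a_1(n+1-t)/n$ is $(2,0)$-regular, because $\bar a\ge a_1/2$ and $S_t/S\ge(a_t/a_1)^2$.
- The linear and cosine decays of [14], which end at a fraction $\beta$ of the peak, are $(O(1),\beta)$-regular.
- Every unimodal schedule with peak at most $\gamma\bar a$ is $(\gamma,1)$-regular.

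## 4 Results

### 4.1 Arbitrary factorizations

We begin with non-convex objectives, where the answer is exact.

**Theorem 1.** *Fix a schedule and arbitrary vectors $z_1,\dots,z_n$. Let $\theta_t$ follow (1). Let $y_t$ follow (1) with the same $z_t$ on $q(y)=\frac L2\|y\|^2$, starting from $y_0=\nabla f(\theta_0)/L$. Then*

$$\sum_t\eta_t\|\nabla f(\theta_{t-1})\|^2-2\big(f(\theta_0)-f^*\big)\le\sum_t\eta_t\|\nabla q(y_{t-1})\|^2-2q(y_0).$$

*Consequently, for every correlation matrix $C$,*

$$\max_{f,\theta_0}\Big\{\mathrm{Grad}-\frac{2L(f(\theta_0)-f^*)}S\Big\}=\mathcal N(C).$$

The corresponding bound in [9, Theorem 4.2] assumes a constant learning rate and loses a factor $10$ on the noise term, although it allows a matrix bound on the Hessian. We borrow its virtual iterates and use a different potential.

The next theorem characterizes the loss of the model that is actually returned.

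**Theorem 2.** *Fix any schedule with $S\ge1$ and any correlation matrix $C$. Take the supremum over convex $L$-smooth $f$ and over $\theta_0$ within distance $R$ of a minimizer. Then*

$$\frac{LR^2}S+\frac{\mathcal R(C)}L\ \lesssim\ \sup\mathrm{Last}\ \lesssim\ \frac{LR^2}S+\log^5(eS)\,\frac{\mathcal R(C)}L .$$

### 4.2 Optimal factorizations

After optimizing over $C$, we can also determine the logarithmic factors. Define

$$\Psi(x)=k\sigma^2\Big(x^2\log^2\frac ex+\frac xb\Big),\qquad 0<x\le1 .$$

**Theorem 3.** *Let the schedule be $(\gamma,\beta)$-regular with $S\ge1$, and let $C=C_p$ with $p=\lceil1/(\bar a\log(e/\bar a))\rceil$. Then*

$$\mathrm{Grad}\lesssim\frac{L(f(\theta_0)-f^*)}S+\gamma^2\Psi(\bar a).$$

*If $f$ is convex and has a minimizer within distance $R$ of $\theta_0$, then also*

$$\mathrm{Last}\lesssim\frac{LR^2}S+\gamma^2(1+\beta\log S)\frac{\Psi(\bar a)}L .$$

*For $C=I$, both bounds hold with $k\sigma^2\bar a$ in place of $\Psi(\bar a)$.*

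The bandwidth $p$ depends only on the mean learning rate and the smoothness. In contrast, tuning for the workload error leads to a bandwidth of order $b\log b$ [14, 15].

**Theorem 4.** *Fix any schedule with $S\ge24$, any correlation matrix $C$, and any $\zeta>0$. There is a convex, $L$-smooth, $\zeta$-Lipschitz objective for which (1), started at a minimizer, has*

$$L\cdot\mathrm{Last}\gtrsim\min\{\Psi(\bar a),\zeta^2\}.$$

*There is also such an objective with $\mathrm{Grad}\gtrsim\min\{\Psi(\bar a),\zeta^2\}$.*

Theorem 4 places no regularity condition on the schedule or on $C$. Its first bound cannot be proved with quadratics.

**Proposition 5.** *Let $k=1$, and use linear decay with $a_1\le1/2$. There is one correlation matrix for which every convex $L$-smooth quadratic with a minimizer within distance $R$ of $\theta_0$ satisfies*

$$\mathrm{Last}\lesssim\frac{LR^2}S+\frac{\sigma^2\bar a^2}{LS}.$$

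When $\Psi(\bar a)\le\zeta^2$, this noise term is smaller than the lower bound of Theorem 4 by a factor of order $S\log^2(e/\bar a)$. Table 1 collects the bounds.

**Table 1.** Noise term of $L\cdot\mathrm{Last}$ under linear decay.

| Factorization | Objectives | Noise term |
|---|---|---|
| (a) $C=I$ | convex | $O(k\sigma^2\bar a)$ |
| (b) $C=C_p$ | convex | $O(\Psi(\bar a))$ |
| (c) Proposition 5, $k=1$ | quadratic | $O(\sigma^2\bar a^2/S)$ |
| Lower bound, every $C$ | convex | $\Omega(\min\{\Psi(\bar a),\zeta^2\})$ |

### 4.3 Optimal schedules and batch sizes

Fix a scale $0<G\le\zeta$ and consider $L$-smooth, $\zeta$-Lipschitz objectives. Let $\mathcal F$ contain the instances $(f,\theta_0)$ with $f(\theta_0)-f^*\le G^2/L$. Let $\mathcal C$ contain the convex instances with a minimizer within distance $R=G/L$ of $\theta_0$. Put

$$\alpha=\frac{\sigma}{Gb}.$$

If a dataset $\mathcal D$ is split into $b$ batches, then $\alpha=\sqrt d\,\zeta\sigma_{\epsilon,\delta}/(G\cdot\#\mathcal D)$, which does not depend on the batch size. The loss $G^2\alpha/L$ is the classical rate of private empirical risk minimization [2].

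**Theorem 6.** *For all $n$, $b$ and $\sigma$, with the infimum taken over all schedules and correlation matrices,*

$$\inf_{\eta,C}\sup_{\mathcal C}L\cdot\mathrm{Last}\ \asymp\ \inf_{\eta,C}\sup_{\mathcal F}\mathrm{Grad}\ \asymp\ G^2\min\Big\{1,\ \frac1n+\alpha+\Big(\frac{\alpha^2\log^2(e+\alpha^2n^2b)}k\Big)^{1/3}\Big\}.$$

*Linear decay with a matrix $C_p$ attains both rates.*

In one epoch, therefore, no schedule and no factorization achieve relative error below order $\alpha^{2/3}$ for small $\alpha$. Reaching order $\alpha$ takes $\Omega(1/\alpha)$ epochs.

**Corollary 7.** *Fix the number of epochs $k$ and $\alpha\le1/2$. Optimize also over the number $b$ of batches per epoch, with $n=kb$ and $\sigma=\alpha Gb$. Both optimal errors in Theorem 6 become*

$$\Theta\Big(G^2\big(\alpha+(\alpha^2/k)^{1/3}\big)\Big).$$

*This is attained by independent noise, linear decay and $b=\lceil(k\alpha)^{-2/3}\rceil$.*

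Together, the two statements describe the worst-case value of correlation. It preserves the accuracy of large-batch DP-SGD at all smaller batch sizes, up to an unavoidable $\log^{2/3}$ factor, and it improves on that accuracy by at most a constant.

## 5 Conclusion and Future Directions

We identified the quantities that govern the worst-case training error under correlated noise, and used them to find an optimal schedule and factorization. The results confirm, in a worst-case sense, the suggestion of [14] that nonlinearity limits how far noise can be cancelled after it is injected.

Several questions remain. The exponent $5$ in Theorem 2 is probably not optimal. We do not treat momentum, learning rates above $1/L$, amplification by subsampling, or the additional error from reusing heterogeneous batches. Corollary 7 concerns the worst case over all smooth losses, and correlation can gain more when the curvature has low effective dimension [3]. We have not tested the rectified error experimentally.

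## A Arbitrary factorizations: Non-convex objectives

In all proofs we divide $f,z_t,\sigma,\zeta,G$ by $L$, so that $L=1$ and $\eta_t=a_t$. We write $g_t=\nabla f(\theta_{t-1})$ and $P_{s,t}=\prod_{s<r\le t}(1-a_r)$. Telescoping gives

$$\sum_{t>s}a_tP_{s,t-1}\le1 .\tag{3}$$

*Proof of Theorem 1.* Put $u(x)=x-\nabla f(x)$ and $\phi(x)=f(x)-\frac12\|\nabla f(x)\|^2$. The function $\tilde f=f+\frac12\|\cdot\|^2$ is convex and $2$-smooth, so

$$\tilde f(x')\ge\tilde f(x)+\langle\nabla\tilde f(x),x'-x\rangle+\tfrac14\|\nabla\tilde f(x')-\nabla\tilde f(x)\|^2 .$$

Expanding gives a form of the interpolation inequality of [21]:

$$\phi(x')\ge\phi(x)+\langle\nabla f(x),u(x')-u(x)\rangle-\tfrac14\|u(x')-u(x)\|^2 .\tag{4}$$

We use the following potential, in the spirit of the multiplier method of [23]:

$$\Phi(v)=\sup_x\big\{\phi(x)+\langle\nabla f(x),v-u(x)\rangle-\tfrac14\|v-u(x)\|^2\big\}.$$

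It has three properties:

- $\Phi+\frac14\|\cdot\|^2$ is convex, as a supremum of affine functions.
- $\Phi(u(x))=\phi(x)$, by (4).
- $\Phi(v)\ge f(v)\ge f^*$, by taking $x=v$.

Let $v_t=\theta_t-y_t$, $u_t=u(\theta_{t-1})$ and $e_t=u_t-v_{t-1}=y_{t-1}-g_t$. The noise cancels in $v_t$, and

$$v_t=(1-a_t)v_{t-1}+a_tu_t,\qquad v_0=u(\theta_0).$$

The first property and the definition of $\Phi$ give, respectively,

$$\Phi(v_t)\le(1-a_t)\Phi(v_{t-1})+a_t\Phi(u_t)+\tfrac{a_t}4\|e_t\|^2,$$

$$\Phi(u_t)\le\Phi(v_{t-1})+\langle g_t,e_t\rangle+\tfrac14\|e_t\|^2 .$$

All these values are finite by induction. Combining the two inequalities,

$$\Phi(v_t)-\Phi(v_{t-1})\le a_t\big(\langle g_t,e_t\rangle+\tfrac12\|e_t\|^2\big)=\tfrac{a_t}2\big(\|y_{t-1}\|^2-\|g_t\|^2\big).$$

Sum over $t$, and use $\Phi(v_0)=f(\theta_0)-q(y_0)$ and $\Phi(v_n)\ge f^*$. This proves the first claim.

For the second, note that $y_t=P_{0,t}y_0-m_t$ and that $m_t$ is centered. By (3),

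$$\sum_ta_t\mathbb E\|y_{t-1}\|^2\le2q(y_0)+S\,\mathcal N(C).$$

So the maximum is at most $\mathcal N(C)$. Equality holds for $f=q$ and $\theta_0=0$. ∎

## B Arbitrary factorizations: Upper bound for the final loss

Let $f$ be convex, with a minimizer $\theta^*$ satisfying $\|\theta_0-\theta^*\|\le R$. We work in the Hilbert space of square-integrable random vectors. Its norm is $|\cdot|$, and inner products of random vectors include the expectation.

The functional $F(X)=\mathbb Ef(X)-f^*$ is convex, $1$-smooth and nonnegative. Hence $|\nabla F|^2\le2F$, and both $\sqrt{2F}$ and $\mathrm{id}-\nabla F$ are $1$-Lipschitz. Put $v_t=\theta_t+m_t$. Then

$$v_t=v_{t-1}-a_t(g_t+m_{t-1}),\qquad \mathrm{Last}\le2F(v_n)+|m_n|^2 .\tag{5}$$

**Lemma 8.** *For a random vector $w$, let $\Delta_t(w)=a_t(F(v_t)-F(w))+\frac12|v_t-w|^2-\frac12|v_{t-1}-w|^2$. Then:*

1. $\Delta_t(w)\le\frac{a_t}2|m_{t-1}|^2-a_t\langle m_{t-1},v_{t-1}-w\rangle$.
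2. $\Delta_t(w)\le a_t|m_{t-1}|\,|v_t-w|$.
3. $F(v_t)\le F(v_{t-1})+\frac{a_t}2|m_{t-1}|^2$.
4. $\sqrt{2F(v_t)}\le\sqrt{2F(v_{t-1})}+a_t|m_{t-1}|$, *and* $|v_t-v_{t-1}|\le a_t\big(\sqrt{2F(v_{t-1})}+|m_{t-1}|\big)$.

*Proof.* Write $a=a_t$, $m=m_{t-1}$, $v=v_{t-1}$ and $e=g_t+m$, so that $v_t=v-ae$. We have the identity

$$a\langle e,v_t-w\rangle=\tfrac12|v-w|^2-\tfrac12|v_t-w|^2-\tfrac{a^2}2|e|^2 .\tag{6}$$

For any $x$, smoothness and convexity give

$$F(v_t)-F(w)\le\langle\nabla F(x),v_t-w\rangle+\tfrac12|v_t-x|^2 .\tag{7}$$

At $x=\theta_{t-1}=v-m$, the right side of (7) equals

$$\langle e,v_t-w\rangle-\langle m,v-w\rangle+\tfrac12|m|^2+\tfrac{a^2}2|e|^2 .$$

Together with (6) and $a\le1$, this gives part 1.

Next, $e-\nabla F(v)=(\mathrm{id}-\nabla F)(v)-(\mathrm{id}-\nabla F)(v-m)$ has norm at most $|m|$. So (7) at $x=v$ and (6) give part 2. For part 3,

$$F(v_t)-F(v)\le-a\langle\nabla F(v),e\rangle+\tfrac a2|e|^2\le\tfrac a2|e-\nabla F(v)|^2 .$$

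For part 4, $v_t$ is within $a|m|$ of $v-a\nabla F(v)$, and an exact gradient step does not increase $F$. ∎

*Proof of the upper bound in Theorem 2.* Let $J=\log(eS)$ and $\mathcal R=\mathcal R(C)$. Partition the steps into consecutive blocks $B_1,\dots,B_N$ with masses $\mu_l\in[1,3)$, so that $N\le S$. Let $u_l$ be the value of $v$ at the end of $B_l$, with $u_0=v_0$, and put $F_l=F(u_l)$.

Fix $0\le j_0<N$, and call the blocks $l>j_0$ the *tail*. Let $r\ge1$ be its mass, and set

$$K=\sqrt{2r\mathcal R},\qquad \Gamma=\sum_{l\ge j_0}F_l .$$

By (2), every family of disjoint intervals in the tail satisfies

$$\sum_I|M(I)|\le K\Big(1+\sum_I\min\{1,\mu(I)\}\Big)^{1/2}.\tag{8}$$

Steps 1–4 show that, for every $w$,

$$\sum_{l>j_0}\mu_l\big(F_l-F(w)\big)\le\tfrac12|u_{j_0}-w|^2+5K|u_{j_0}-w|+O\big(J^{3/2}K\sqrt\Gamma+J^3K^2\big).\tag{9}$$

**Step 1: spikes.** Order the steps of the tail by decreasing $|m_{t-1}|$, and let $x_t$ be the cumulative mass up to and including $t$. Applying (8) to single steps gives $x_t|m_{t-1}|\le K\sqrt{1+x_t}$. Call $t$ a *spike* if $x_t<1$. Then

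$$\sum_{\text{spikes}}a_t|m_{t-1}|\le\sqrt2K,\qquad \sum_{\text{others}}a_t|m_{t-1}|^2\le2K^2\sum_{\text{others}}\frac{a_t}{x_t}\le2JK^2 .$$

Let $e_l=\sum_{t\in B_l}a_t|m_{t-1}|$, and let $e_l'$ be the part due to spikes. Over the tail, $\sum_le_l'\le\sqrt2K$, and Cauchy–Schwarz gives $\sum_le_l^2\lesssim JK^2$.

**Step 2: one block.** For $t\in B_l$, Lemma 8(4) gives

$$|v_t-u_{l-1}|\lesssim\sqrt{F_{l-1}}+e_l,\qquad F_l-F(v_t)\le e_l\sqrt{2F_l}\lesssim e_l\big(\sqrt{F_{l-1}}+e_l\big).$$

Sum Lemma 8(2) over the spikes of $B_l$ and Lemma 8(1) over its other steps. Use the last display to replace $v_{t-1}$ and $v_t$ by $u_{l-1}$ on the right, and $F(v_t)$ by $F_l$ on the left. We obtain

$$\mu_l\big(F_l-F(w)\big)+\tfrac12|u_l-w|^2-\tfrac12|u_{l-1}-w|^2\le-\langle M(B_l),u_{l-1}-w\rangle+2e_l'|u_{l-1}-w|+\rho_l .\tag{10}$$

The remainder is

$$\rho_l=\tfrac12\sum_{t\in B_l\text{ not a spike}}a_t|m_{t-1}|^2+c\,e_l\big(\sqrt{F_{l-1}}+e_l\big)$$

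for an absolute constant $c$. By Step 1, $\sum_l\rho_l\lesssim JK^2+K\sqrt{J\Gamma}$.

**Step 3: the linear term.** In this step and the next, a *family* consists of disjoint intervals $(i,j]$ of block indices inside $(j_0,N]$. Let $V^2$ be the maximum of $\sum|u_j-u_i|^2$ over all families, and put

$$X(i,j)=\sum_{i<l\le j}\langle M(B_l),u_{l-1}-u_i\rangle .$$

We claim that $\sum|X(i,j)|\le\sqrt2JKV$ for every family. The argument is Young's point removal [22].

View $X(i,j)$ as a Riemann sum over the finest partition of $(i,j]$. The corresponding sum for the trivial partition is zero. Deleting a partition point $y$ with neighbors $x<y<x'$ changes the sum by $\langle M_y,u_y-u_x\rangle$, where $M_y=M(B_{y+1}\cup\dots\cup B_{x'})$.

Suppose $\ell$ interior points remain in the whole family. The intervals $(y,x']$ are disjoint, and so are the intervals $(x,y]$. Hence $\sum_y|M_y|\le K\sqrt{2\ell}$ and $\sum_y|u_y-u_x|\le V\sqrt\ell$. By Cauchy–Schwarz, some $y$ has $|M_y|\,|u_y-u_x|\le\sqrt2KV/\ell$. Deleting such points one at a time and summing the harmonic series proves the claim.

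Now sum (10) over $i<l\le j$ with $w=u_i$:

$$\sum_{i<l\le j}\mu_l(F_l-F_i)+\tfrac12|u_j-u_i|^2\le E(i,j):=|X(i,j)|+\sum_{i<l\le j}(2Ve_l'+\rho_l).$$

Over any family, $\sum E(i,j)$ is at most a number $E\lesssim JKV+JK^2+K\sqrt{J\Gamma}$.

**Step 4: bounding $V$.** The last display implies

$$|u_j-u_i|^2\le6(j-i)F_i+2E(i,j).\tag{11}$$

Given $(i,j]$, let $Q=\lfloor\log_2(j-i+1)\rfloor\lesssim J$. For $0\le h<Q$, let $l_h$ minimize $F_l$ among the $2^h$ indices $i+2^h-1,\dots,i+2^{h+1}-2$. Put $l_Q=j$. Then $l_0=i$ and $l_{h+1}-l_h\le3\cdot2^h$, so

$$\sum_h(l_{h+1}-l_h)F_{l_h}\le3\sum_{i\le l<j}F_l .$$

Apply (11) to each $(l_h,l_{h+1}]$, use Cauchy–Schwarz over $h$, and sum over a family attaining $V$. This gives $V^2\lesssim J(\Gamma+E)$. Substituting the bound on $E$ and solving,

$$V\lesssim\sqrt{J\Gamma}+J^2K,\qquad E\lesssim J^{3/2}K\sqrt\Gamma+J^3K^2 .$$

Finally, sum (10) over the whole tail. Replacing $w$ by $u_{j_0}$ on the right costs at most $3\sqrt2K|u_{j_0}-w|$, by (8) and Step 1. What remains is at most $E$. This proves (9).

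**Step 5: the last block.** We use the suffix averages of Shamir and Zhang [20]. For $1\le j\le N$, let

$$r_j=\sum_{l\ge j}\mu_l,\qquad \bar F_j=\frac1{r_j}\sum_{l\ge j}\mu_lF_l .$$

Apply (9) with $j_0=0$ and $w=\theta^*$. Since $\Gamma\le R^2/2+S\bar F_1$, we get $\bar F_1\lesssim R^2/S+J^3\mathcal R$.

For $1\le j<N$, apply (9) with $j_0=j$ and $w=u_j$. Here $\Gamma\le r_j\bar F_j\le4r_{j+1}\bar F_j$, so

$$\bar F_{j+1}-\bar F_j=\frac{\mu_j}{r_j}\big(\bar F_{j+1}-F_j\big)\lesssim\frac{\mu_j}{r_j}\Big(J^{3/2}\sqrt{\mathcal R\bar F_j}+J^3\mathcal R\Big).$$

As $\sum_{j<N}\mu_j/r_j\le J$, the maximum $\hat F=\max_j\bar F_j$ satisfies

$$\hat F\le\bar F_1+O\big(J^{5/2}\sqrt{\mathcal R\hat F}+J^4\mathcal R\big).$$

Therefore $F(v_n)=\bar F_N\le\hat F\lesssim R^2/S+J^5\mathcal R$, and (5) completes the proof. ∎

## C Arbitrary factorizations: Lower bound for the final loss

Write $\theta=(s,w)\in\mathbb R\times\mathbb R^{d-1}$. Let $X$ be a deterministic linear combination of the $z_t$, and let $X'$ denote its last $d-1$ coordinates. Then $|X'|^2\ge|X|^2/2$ and $\mathbb E\|X'\|^4\le3|X'|^4$. The Paley–Zygmund inequality gives

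$$\Pr\big(\|X'\|\ge|X|/2\big)\ge1/12 .\tag{12}$$

For $\zeta\in(0,\infty]$ and $r\ge1$, define

$$H(x)=\int_0^x\min\{y,\zeta\}\,dy,\qquad \psi(s)=\tfrac r2H(|s|/r).$$

The function $\psi$ is even, convex, $\frac1{2r}$-smooth and $\frac\zeta2$-Lipschitz. It equals $s^2/(4r)$ for $|s|\le r\zeta$.

**Lemma 9.** *Let $r=\max\{1,S\}$ and $G\le\zeta$. For every schedule and every $C$, we have $\sup_{\mathcal C}\mathrm{Last}\gtrsim G^2/r$ and $\sup_{\mathcal F}\mathrm{Grad}\gtrsim G^2/r$.*

*Proof.* Run (1) on $f=\psi(s)$ from $s_0=x$ and from $s_0=-x$ with the same noise, where $0<x\le2r\zeta$. The runs stay at least $2x\prod_t(1-\frac{a_t}{2r})\ge x$ apart. So at each step one of them has $|s|\ge x/2$, where $\psi\ge x^2/(16r)$ and $|\psi'|\ge x/(4r)$. Take $x=G$ for the first claim and $x=2G\sqrt r$ for the second. ∎

For a slope $\kappa\in(0,1]$, consider the cones $\mathcal K^+=\{\|w\|\le\kappa s\}$ and $\mathcal K^-=\{s\le0\}$, and the objectives

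$$f^\pm(\theta)=\psi(s)+\tfrac12H\big(\operatorname{dist}(\theta,\mathcal K^\pm)\big).$$

The function $H(\operatorname{dist}(\cdot,\mathcal K))$ is the Moreau envelope of $\zeta\operatorname{dist}(\cdot,\mathcal K)$, or of the indicator of $\mathcal K$ when $\zeta=\infty$. It is therefore convex and $1$-smooth. Its gradient lies in the polar cone of $\mathcal K$ and has norm $\min\{\operatorname{dist},\zeta\}$. Hence $f^\pm$ are convex, $1$-smooth and $\zeta$-Lipschitz, with minimum $0$ at the origin.

**Lemma 10.** *Run (1) on $f^+$ and $f^-$ from the origin with the same arbitrary noise. Denote the iterates by $\theta^\pm_t=(s_t^\pm,w_t^\pm)$, and put $w_t=w_t^+$, $\xi_t=s_t^+-s_t^-$ and $D=2\xi_n$. There are numbers $\pi_t\ge0$ and vectors $q_t$ such that:*

1. $w_t=w_{t-1}-a_t(q_t+z_t')$ *and* $\|q_t\|\le\pi_t/\kappa$.
2. $\min\{(\|w_{t-1}\|-\kappa\xi_{t-1})_+,\ \zeta\}\le8\pi_t/\kappa$.
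3. $0\le(1-\frac{a_t}{2r})\xi_{t-1}+a_t\pi_t\le\xi_t\le\xi_{t-1}+a_t\pi_t$.
4. *If $S_{t_0}\le r$, then $\xi_{t_0-1}+\sum_{t\ge t_0}a_t\pi_t\le D$, and $\xi_t\le D$ for all $t\ge t_0-1$.*
5. $f^+(\theta_n^+)+f^-(\theta_n^-)\ge2\psi(D/4)$.

*Proof.* Write the gradient of the second term of $f^+$ at $\theta^+_{t-1}$ as $(-\pi_t^+,q_t)$. Membership in the polar cone means $\pi_t^+\ge\kappa\|q_t\|$. The corresponding gradient for $f^-$ is $(\pi_t^-,0)$, with $\pi_t^-=\frac12\min\{(s_{t-1}^-)_+,\zeta\}$. Put $\pi_t=\pi_t^++\pi_t^-$. Part 1 follows.

The function $\|w\|-\kappa s$ is $2$-Lipschitz and nonpositive on $\mathcal K^+$. Hence

$$\|w_{t-1}\|\le\kappa\xi_{t-1}+(s_{t-1}^-)_++2\operatorname{dist}(\theta^+_{t-1},\mathcal K^+).$$

Also $\min\{\operatorname{dist}(\theta^+_{t-1},\mathcal K^+),\zeta\}\le2(\pi_t^++\|q_t\|)\le4\pi_t^+/\kappa$. This gives part 2.

Subtracting the two updates gives $\xi_t=(1-a_t\lambda_t)\xi_{t-1}+a_t\pi_t$, where $\lambda_t\in[0,\frac1{2r}]$ is a difference quotient of $\psi'$. Since $\xi_0=0$, part 3 follows by induction. Part 4 follows from part 3 and $\prod_{t\ge t_0}(1-\frac{a_t}{2r})\ge\frac12$. For part 5, convexity gives $\psi(s_n^+)+\psi(-s_n^-)\ge2\psi(\xi_n/2)$. ∎

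*Proof of the lower bound in Theorem 2.* Take $\zeta=\infty$. Lemma 9 gives the term $R^2/S$. The quadratic $\frac12\|\theta\|^2$, started at the origin, gives $|m_n|^2/2$. It remains to treat a family $\mathcal I$ in (2). Put

$$t_0=t(\mathcal I),\qquad r=1+S_{t_0},\qquad N=1+\sum_{I\in\mathcal I}\min\{1,\mu(I)\},\qquad\kappa=N^{-1/2},$$

and apply Lemma 10.

For any sequence $x_t$, write $\bar x_0=0$ and $\bar x_t=(1-a_t)\bar x_{t-1}+a_tx_t$. By parts 1 and 2 we can split $w_{t-1}-q_t=x_t+y_t$, with

$$\|x_t\|\le\kappa\xi_{t-1},\qquad\|y_t\|\le9\pi_t/\kappa .$$

The recursions for $m'_t$ and $w_t$ give $m_t'+w_t=\bar x_t+\bar y_t$. Hence

$$m_{t-1}'=(\bar x_{t-1}-x_t)+(\bar y_{t-1}-y_t-q_t).\tag{13}$$

By part 3 and induction, $\|\bar x_t\|\le2\kappa\xi_t$ and $\bar\pi_t\le\xi_t$.

For $t\ge t_0$, the first bracket in (13) has norm at most $3\kappa D$. It also telescopes, because $a_t(\bar x_{t-1}-x_t)=\bar x_{t-1}-\bar x_t$. So it contributes at most $4\kappa D\min\{1,\mu(I)\}$ to $\|M(I)'\|$.

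For the second bracket, we have $\|\bar y_t\|\le9\bar\pi_t/\kappa$, and part 4 gives

$$\sum_{t\ge t_0}a_t\bar\pi_{t-1}=\bar\pi_{t_0-1}-\bar\pi_n+\sum_{t\ge t_0}a_t\pi_t\le D .$$

So its total contribution over all intervals is at most $19D/\kappa$. Altogether,

$$\sum_{I\in\mathcal I}\|M(I)'\|\le23\sqrt N\,D .$$

By (12), $\mathbb ED\gtrsim N^{-1/2}\sum_I|M(I)|$. By part 5, one of $f^\pm$ has

$$\mathrm{Last}\ge\frac{\mathbb ED^2}{64r}\gtrsim\frac{(\sum_I|M(I)|)^2}{rN}. \qquad ∎$$

## D Optimal factorizations: Upper bounds

Vectors $h\in\mathbb R^n$ are extended by zeros to $\mathbb Z$. Then

$$h^\top\Sigma_ph=\frac1p\sum_sh_s^2+\sum_{0<s-r\le p}\frac{(h_s-h_r)^2}{(s-r)^2}.\tag{14}$$

**Lemma 11.** $\operatorname{sens}^2(C_p)\le k\,(\log_2p+2+2p/b)$.

*Proof.* Let $\ell=\lfloor\log_2\min\{p,b\}\rfloor$, and let $\Pi$ be a $b$-separated set of steps. For $t\in\Pi$ and $0\le j\le\ell$, let $\hat h_j$ be the mean of $h$ on $I_j=[t,t+2^j)$. By Jensen's inequality, for $j<\ell$,

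$$(\hat h_j-\hat h_{j+1})^2\le\sum_{r\in I_j,\ s\in I_{j+1}\setminus I_j}\frac{(h_s-h_r)^2}{(s-r)^2},\qquad \hat h_\ell^2\le\Big(2+\frac{2p}b\Big)\frac1p\sum_{s\in I_\ell}h_s^2 .$$

The terms of (14) used here are distinct for different $j$ and different $t\in\Pi$. Write $h_t=\hat h_\ell+\sum_{j<\ell}(\hat h_j-\hat h_{j+1})$ and apply Cauchy–Schwarz. This gives

$$\sum_{t\in\Pi}h_t^2\le(\ell+2+2p/b)\,h^\top\Sigma_ph .$$

For $x$ supported on $\Pi$, it follows that

$$\|C_px\|^2=x^\top\Sigma_p^{-1}x=\sup_{h\ne0}\frac{(x^\top h)^2}{h^\top\Sigma_ph}\le(\ell+2+2p/b)\|x\|^2 .$$

Apply this to each column of $U$ in the definition of sensitivity, and use $\|U\|_F^2\le k$. ∎

For $1\le s\le t\le n+1$, let $K_{st}=\mathbb E[m_{s-1}^\top m_{t-1}]$, and define

$$\nu_t=K_{tt}+\sum_{s<t}a_s|K_{st}| .$$

**Lemma 12.** *Under the assumptions of Theorem 3, $\nu_t\lesssim\gamma^2\Psi(\bar a)\sqrt{\beta^2+(1+S_t)/S}$. For $C=I$, the same holds with $k\sigma^2\bar a$ in place of $\Psi(\bar a)$.*

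*Proof.* We have $m_{t-1}=\sum_rh^t_rz_r$, where $h^t_r=a_rP_{r,t-1}$ for $r<t$ and $h_r^t=0$ otherwise. Clearly $h_r^t\le a_r$, and (3) gives $\sum_sa_sh_r^s\le a_r$. With $h=h^t$ and $\Sigma=C^{-1}C^{-\top}$, this yields

$$\nu_t\le2\sigma^2\operatorname{sens}^2(C)\sum_ra_r|(\Sigma h)_r| .\tag{15}$$

Put $\varphi=\gamma\bar a\sqrt{\beta^2+(1+S_t)/S}$ and $a_0=0$. For $r<t$, let $x_r=S_{r+1}-S_t$. Then $P_{r,t-1}\le e^{-x_r}$, and regularity gives $a_{r-1},a_r\le\varphi\sqrt{2+x_r}$. The steps with $x_r$ in any unit interval have mass at most $2$. Hence

$$\sum_r(a_{r-1}+a_r)h_r\lesssim\varphi .\tag{16}$$

Since $\operatorname{sens}^2(I)\le k$, this settles the case $C=I$.

For $1\le r<t$ we have

$$h_r-h_{r-1}=(a_r-a_{r-1})P_{r,t-1}+a_{r-1}h_r .$$

Let $r^*$ be the smaller of $t-1$ and the position of the peak of the schedule. By unimodality, the positive parts of the first terms sum to at most $a_{r^*}P_{r^*,t-1}\lesssim\varphi$. With (16), the total variation of $h$ is $O(\varphi)$. So $\sum_r|h_r-h_{r+j}|\lesssim j\varphi$.

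Using $\max_ra_r\le\sqrt2\gamma\bar a$ and the definition of $\Sigma_p$,

$$\sum_ra_r|(\Sigma_ph)_r|\lesssim\varphi\big(1/p+\gamma\bar a\log(ep)\big).$$

Let $\Lambda=\log(e/\bar a)$, so that $\bar a\Lambda\le1$. The choice of $p$ gives $1/p\asymp\bar a\Lambda$ and $\log(ep)\lesssim\Lambda$. By (15) and Lemma 11,

$$\nu_t\lesssim k\sigma^2\Big(\Lambda+\frac1{\bar a\Lambda b}\Big)\varphi\,\gamma\bar a\Lambda=\frac{\gamma\varphi}{\bar a}\,\Psi(\bar a). \qquad ∎$$

*Proof of Theorem 3.* The bound on $\mathrm{Grad}$ follows from Theorem 1, Lemma 12 and $\mathcal N(C)\le\max_t\nu_t$.

For convex $f$, use the notation of Appendix B. Recursion (5) can be written as

$$v_t=(1-a_t)v_{t-1}+a_t(\mathrm{id}-\nabla f)(v_{t-1}-m_{t-1}).$$

So $v_t$ is a function of $m_0,\dots,m_{t-1}$ that is $a_s$-Lipschitz in $m_{s-1}$.

Let $w\in\{\theta^*,v_0,\dots,v_{t-1}\}$. Gaussian integration by parts gives

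$$\mathbb E\big[m_{t-1}^\top(v_{t-1}-w)\big]=\sum_{s<t}\frac{K_{st}}d\,\mathbb E\operatorname{tr}\frac{\partial(v_{t-1}-w)}{\partial m_{s-1}},$$

which is at most $2\sum_{s<t}a_s|K_{st}|$ in absolute value. If the map is not differentiable, mollify it. This preserves its Lipschitz constants and converges uniformly, so the bound persists. By Lemma 8(1),

$$\Delta_t(w)\le2a_t\nu_t .\tag{17}$$

We now use weighted suffix averages, following [20, 6]. Let $\bar F_j=S_j^{-1}\sum_{t\ge j}a_tF(v_t)$. Summing (17) with $w=\theta^*$ gives

$$\bar F_1\le\frac{R^2}{2S}+\frac2S\sum_ta_t\nu_t .$$

Summing it over $t>j$ with $w=v_j$ gives

$$\bar F_{j+1}-\bar F_j=\frac{a_j}{S_j}\big(\bar F_{j+1}-F(v_j)\big)\le2\Big(\frac1{S_{j+1}}-\frac1{S_j}\Big)\sum_{t>j}a_t\nu_t .$$

Let $j$ be the last index with $S_j\ge1$. Telescoping yields

$$\bar F_j\le\frac{R^2}{2S}+2\sum_t\frac{a_t\nu_t}{S_{\min\{t,j\}}}.$$

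Lemma 8(3) gives $F(v_n)\le\bar F_j+\sum_{t>j}a_t\nu_t$. Therefore

$$F(v_n)\le\frac{R^2}{2S}+3\sum_t\frac{a_t\nu_t}{\max\{1,S_t\}} .$$

Comparison with integrals gives $\sum_ta_t/\max\{1,S_t\}\le1+\log S$ and $\sum_ta_t/\sqrt{S_t}\le2\sqrt S$. By Lemma 12, the last sum is $O(\gamma^2(1+\beta\log S)\Psi(\bar a))$. Now apply (5) with $|m_n|^2\le\nu_{n+1}$. The case $C=I$ is identical. ∎

**Fresh minibatches.** Suppose step $t$ uses $\nabla f_t$, where the batch losses $f_t$ are $L$-smooth and independent of each other and of $Z$. Assume their gradients are unbiased with variance at most $\varsigma^2$, and that they are convex in the convex case. Then Theorem 3 holds with $\Psi(\bar a)+\bar a\varsigma^2$ in place of $\Psi(\bar a)$.

Indeed, the sampling errors are martingale differences given $Z$. Including them in the noise of Theorem 1 adds at most $\varsigma^2\sum_ta_t^2/S$ to $\mathrm{Grad}$, by (3). In the convex case they add at most $a_t^2\varsigma^2$ to (17) and to Lemma 8(3), and the Lipschitz bounds hold conditionally on the batches. So $\nu_t$ is replaced by $\nu_t+a_t\varsigma^2$.

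*Proof of Proposition 5.* For $\lambda\in[0,1]$, define $h^\lambda\in\mathbb R^n$ by

$$h_s^\lambda=\sqrt\lambda\,a_s\prod_{t>s}(1-\lambda a_t).$$

With $X=C^\top C$, a quadratic with Hessian eigenvalues $\lambda_i$ has

$$\mathrm{Last}\le\frac{R^2}S+\frac{\sigma^2\max_sX_{ss}}{2d}\sum_{i=1}^d(h^{\lambda_i})^\top X^{-1}h^{\lambda_i}.$$

Let $\dot h^\lambda$ be the derivative in $\lambda$, and choose $C$ so that

$$X=\frac{\bar a^2}SI+\int_0^1\Big(\lambda^{-1}h^\lambda(h^\lambda)^\top+\lambda\dot h^\lambda(\dot h^\lambda)^\top\Big)d\lambda .$$

For every vector $x$,

$$(x^\top h^\lambda)^2=2\int_0^\lambda(x^\top h^u)(x^\top\dot h^u)\,du\le x^\top Xx .$$

So $(h^\lambda)^\top X^{-1}h^\lambda\le1$. Moreover, $(h_s^\lambda)^2\le\lambda a_s^2e^{-2\lambda S_{s+1}}$, and $a_t\le1/2$ gives $\lambda|\dot h_s^\lambda|\le(\frac12+2\lambda S_{s+1})h_s^\lambda$. Integrating, and using $(2,0)$-regularity,

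$$X_{ss}\lesssim\frac{\bar a^2}S+\frac{a_s^2}{1+S_{s+1}}\lesssim\frac{\bar a^2}S. \qquad ∎$$

## E Optimal factorizations: Lower bounds

The next lemma says that no feedback can keep private noise small at low cost.

**Lemma 13.** *Let $S\ge24$ and $0<\rho\le\sqrt{\Psi(\bar a)}$. Let $w_t=w_{t-1}-a_t(q_t+z_t')$, where the $q_t$ are arbitrary random vectors. There is an absolute constant $c\in(0,1)$ such that, with probability at least $c$,*

$$\sum_ta_t\big(\|q_t\|+\min\{\|w_{t-1}\|,\rho\}\big)\ge cS\rho .\tag{18}$$

*Proof.* Rescale $C$ so that $\operatorname{sens}(C)=1$. This does not change the law of the noise. Put $Y_t=\sum_{s<t}a_sz_s$.

**Good windows.** Call a step *heavy* if $a_t\ge\bar a/2$. Heavy steps have total mass at least $S/2$. Greedily form disjoint intervals $I_1,\dots,I_N$, each with heavy mass in $[6,7)$. Then $N\ge(S/2-6)/7\ge S/28$.

Let $\tau_i$ be the sum of the squared norms of the columns of $C$ indexed by $I_i$. Let $\omega_i$ be the maximum of $\|Cx\|^2$ over $0$–$1$ vectors $x$ supported on $I_i$.

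If $x\in[-1,1]^n$ is supported on one residue class modulo $b$, then $\|Cx\|\le1$. Averaging over random signs within each class gives $\sum_i\tau_i\le b$. The triangle inequality gives $\|Cx\|\le b$ for all $x\in[-1,1]^n$. Giving the maximizers for the different $\omega_i$ independent random signs then yields $\sum_i\omega_i\le b^2$.

So at least $N/2$ windows are *good*, meaning that

$$\tau_i\le\frac{4b}N\lesssim\frac1{k\bar a},\qquad\omega_i\le\frac{4b^2}N\lesssim\frac b{k\bar a}.$$

**Spread in a good window.** Let $U$ be any set of heavy steps in a good window $I_i$, with $\mu(U)\ge3$. Put $t_0=\min U$ and $t_1=\max U$. We claim that

$$\max_{t\in U}|Y_t-Y_{t_0}|^2\gtrsim\Psi(\bar a).\tag{19}$$

Write the left side as $\sigma^2V$. Let $h^t$ have entries $a_s$ for $t_0\le s<t$ and zeros elsewhere. Then $\|C^{-\top}h^t\|^2\le V$ for $t\in U$.

The set $U^\circ=U\setminus\{t_1\}$ has mass at least $2$. Its indicator vector $x$ satisfies

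$$2\le x^\top h^{t_1}\le\sqrt{V\omega_i}.$$

So $V\gtrsim k\bar a/b$.

For the other term of $\Psi$ we localize the nuclear norm argument of [12, 14]. Split $U^\circ$ into classes by $2^{\ell-1}\bar a\le a_t<2^\ell\bar a$, for $\ell\ge0$. Since $\sum_\ell2^{-\ell/2}<4$, some class has mass at least $2^{-\ell/2}/2$. List it as $s_1<\dots<s_j$, and put $s_{j+1}=t_1$. Then

$$j\bar a\ge2^{-3\ell/2-1}.\tag{20}$$

Let $B$ have rows $(C^{-\top}h^{s_2})^\top,\dots,(C^{-\top}h^{s_{j+1}})^\top$. Let $\tilde C$ consist of the columns $s_1,\dots,s_j$ of $C$, with column $s$ divided by $a_s$. Then $B\tilde C$ is the $j\times j$ lower triangular matrix of ones.

That matrix has singular values $\big(2\sin\frac{(2u-1)\pi}{4j+2}\big)^{-1}$ for $u=1,\dots,j$, so its nuclear norm is $\gtrsim j\log(ej)$. Hence

$$j\log(ej)\lesssim\|B\|_F\|\tilde C\|_F\le\frac{\sqrt{jV\tau_i}}{2^{\ell-1}\bar a}.$$

Using (20) and the bound on $\tau_i$,

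$$V\gtrsim k\bar a^2\,2^{\ell/2}\log^2(ej).$$

Inequality (20) also gives $\log(e/\bar a)\lesssim(1+\ell)\log(ej)$. So $V\gtrsim k\bar a^2\log^2(e/\bar a)$, which completes the proof of (19).

**Conclusion.** By (19) and the triangle inequality, there is an absolute $c_0>0$ with the following property. For each heavy $t$ in a good window, the heavy steps $s$ of that window with $|Y_s-Y_t|<c_0\rho$ have mass less than $3$. The remaining heavy steps therefore have mass at least $3$. Define

$$\Xi=\sum_{i=1}^N\ \sum_{s,t\in I_i\text{ heavy}}a_sa_t\min\{\|Y_s'-Y_t'\|,\rho\}.$$

By (12), $\mathbb E\,\Xi\gtrsim N\rho$, while always $\Xi\le49N\rho$. So $\Xi\gtrsim N\rho\gtrsim S\rho$ with probability bounded below by an absolute constant.

For $s,t\in I_i$, the recursion for $w$ gives

$$\|Y_s'-Y_t'\|\le\|w_{s-1}\|+\|w_{t-1}\|+\sum_{u\in I_i}a_u\|q_u\| .$$

Hence $\Xi$ is at most $49$ times the left side of (18). ∎

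*Proof of Theorem 4.* Let $\rho^2=\min\{\Psi(\bar a),\zeta^2\}$. Apply Lemma 10 with $r=S$, $\kappa=S^{-1/2}$ and $t_0=1$. By its parts 1, 2 and 4, the left side of (18) is at most

$$D/\kappa+S\kappa D+8D/\kappa=10\sqrt S\,D .$$

So $D\ge c\sqrt S\rho/10$ with probability at least $c$. The point $c\sqrt S\rho/40$ lies in the quadratic range of $\psi$, so on this event $\psi(D/4)\gtrsim\rho^2$. By part 5, one of $f^\pm$ has $\mathrm{Last}\gtrsim\rho^2$.

For $\mathrm{Grad}$, take $f(s,w)=H(\|w\|)$, started at the origin, and let $q_t$ be its gradient in $w$. Then $\|q_t\|=\min\{\|w_{t-1}\|,\zeta\}$. By (18), $\sum_ta_t\|q_t\|\ge cS\rho/2$ with probability at least $c$. Jensen's inequality gives $\mathrm{Grad}\gtrsim\rho^2$. ∎

## F Optimal schedules and batch sizes

*Proof of Theorem 6.* Let

$$E^*=\min_{0<x\le1}\Big\{\frac{G^2}{nx}+\Psi(x)\Big\}.$$

We first show that both optimal errors are of order $\min\{G^2,E^*\}$.

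For the lower bound, fix any schedule and any $C$. If $S<24$, Lemma 9 gives error $\gtrsim G^2$. Otherwise, Lemma 9, Theorem 4 and $G\le\zeta$ give error

$$\gtrsim\frac{G^2}{n\bar a}+\min\{\Psi(\bar a),G^2\}\ge\min\{G^2,E^*\}.$$

For the upper bound, let $x$ attain $E^*$. If $x\ge2/n$, use linear decay with mean $\bar a=x/2$. Then $a_1\le1$ and $S\ge1$. Since $\Psi$ is increasing, Theorem 3 gives error $O(E^*)$. If $x<2/n$, then $E^*\ge G^2/2$. In every case, scaling the learning rates towards zero gives error $O(G^2)$, because $\|\nabla f(\theta_0)\|^2\le2G^2$ and $f(\theta_0)-f^*\le G^2$.

It remains to evaluate $E^*$. Put $Q=nk\sigma^2/G^2\asymp\alpha^2n^2b$ and $\Lambda=\log(e+Q)$. Then

$$E^*=\frac{G^2}n\min_{0<x\le1}\Big\{\frac1x+Qx^2\log^2\frac ex+\frac{Qx}b\Big\}.$$

If $Q\le1$, the minimum is of order $1$. Suppose $Q>1$. The second and third terms increase with $x$. The second is of order $1/x$ at $x_1=(Q\Lambda^2)^{-1/3}$, since $\log(e/x_1)\asymp\Lambda$. The third equals $1/x$ at $x_2=\sqrt{b/Q}$. So the minimum is of order $1/\min\{x_1,x_2\}$. In both cases,

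$$E^*\asymp\frac{G^2}n\Big(1+\sqrt{Q/b}+(Q\Lambda^2)^{1/3}\Big)\asymp G^2\Big(\frac1n+\alpha+\Big(\frac{\alpha^2\Lambda^2}k\Big)^{1/3}\Big). \qquad ∎$$

*Proof of Corollary 7.* The lower bound holds for every $b$ by Theorem 6, since the logarithm there is at least $1$.

For the upper bound, take $C=I$, the stated $b$, and linear decay with $\bar a=\frac12\min\{1,1/(k\alpha)\}$. The assumption $\alpha\le1/2$ ensures $S=kb\bar a\ge1$. By Theorem 3, both errors are

$$\lesssim G^2\Big(\frac1{kb\bar a}+k\alpha^2b^2\bar a\Big).$$

If $k\alpha\le1$, then $b\asymp(k\alpha)^{-2/3}$ and both terms in parentheses are of order $(\alpha^2/k)^{1/3}$. If $k\alpha>1$, then $b=1$ and both are of order $\alpha$. ∎
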